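\documentclass{amsart}
\usepackage{amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hh}{\mathcal{H}^1}
\newcommand{\Rig}{\mathcal{R}}
\newcommand{\Net}{\mathbf{\Sigma}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Len}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title[A Network Limit for Non-Self-Adjoint Topology Optimization]
{A Network Limit for Planar Non-Self-Adjoint Topology Optimization at High Contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study perimeter-penalized two-phase design in linear elasticity on a convex polygon, with the perimeter measured in the whole plane. We determine the limit of the problem when the stiffness contrast tends to infinity and then the admissible volume fraction of the stiff phase tends to zero. The result holds for one load and any weakly continuous objective, with no restriction on the topology of the designs. The limit is an optimization problem over networks of curves. Each connected component costs twice its length, and it can exert any balanced system of forces that supplies no net work. We then treat the compliant mechanism problem of Gong and Ye for two ports carrying constant forces that are not antiparallel. For every volume bound, the least perimeter needed to approach the optimal output as the contrast diverges is twice the length of a Steiner tree that contains both ports and reaches the clamp. If the perimeter weight tends to zero slowly enough, the optimal designs converge to such a tree along subsequences.
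\end{abstract}

\maketitle

\section{Introduction}
In two-phase topology optimization one distributes a stiff and a soft material in a fixed domain so as to minimize a functional of the displacement \cite{Allaire}. A perimeter penalty is the usual way to obtain a minimizer \cite{AB}. In minimum compliance design the stiff phase only has to resist the load. In a compliant mechanism \cite{Sigmund} it must also carry work from an input port to an output port, and the problem is no longer self-adjoint.

Gong and Ye \cite{GY} recently gave an exact penalty formulation of the compliant mechanism problem and studied the convergence of its discretization to a perimeter-penalized problem, which they call problem $Q$. Their analysis keeps the ratio $K=E_{\max}/E_{\min}$ fixed, while their mechanism computations use $K=10^5$. They also stress that the connectivity of the computed designs lacks a mathematical explanation. This raises the question of what problem $Q$ becomes when $K$ is large. How much perimeter does a given response cost, and which connections must an optimal design make?

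Much is known about the responses available at high contrast when perimeter is free. Camar-Eddine and Seppecher \cite{CES} showed that in three dimensions every nonnegative, lower semicontinuous, objective quadratic energy is a limit of elastic energies. Guevara Vasquez, Milton and Onofrei \cite{GMO} characterized the responses of planar spring networks, and Briane and Camar-Eddine \cite{BCE} obtained second gradient limits from very stiff planar media. Effective tensors with an almost rigid phase are studied in \cite{MHB,MCE,Bogdan}. None of these works determines the perimeter that a response requires. Length does appear in the optimal compliance problem for connected sets \cite{BuSa,CLLS}, but there the objective is self-adjoint and the network is part of the model.

In this paper we derive the network model from problem $Q$. The domain is a convex polygon, and the perimeter of a design includes the part lying on the boundary of the domain. We prove three results.
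\begin{enumerate}
\item \emph{The perimeter cost of a displacement} (Theorem \ref{thm:main}). As $K\to\infty$, the least perimeter with which designs of vanishing area produce a displacement $u$ is $2\Len(u)$. Here $\Len(u)$ is the least limiting length of networks that produce $u$ approximately, each component exerting balanced forces and supplying no net work. The designs may have any number of components and holes.

\item \emph{The limit problem} (Theorem \ref{thm:values}). For one load and any weakly continuous objective, problem $Q$ converges to an optimization problem over such networks as $K\to\infty$ and then the volume bound tends to zero. For a connected network the best output is given by a closed formula.

\item \emph{Steiner trees} (Theorem \ref{thm:steiner}). Take two ports with constant forces that are not antiparallel, and any volume bound. If the perimeter weight, normalized by $E_{\min}$, tends to zero slowly enough as $K\to\infty$, then optimal mechanisms concentrate along subsequences on a shortest connected set that contains both ports and meets the clamp.
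\end{enumerate}

The upper bound rests on a single strand of rigid pieces that transmits forces and work while following the deformation of the surrounding material. Its joints are classical four-bar linkages, and it is related to the pantographic beams of \cite{ASD}. The lower bound uses a distance in which travel through the stiff phase is free, an idea taken from transportation networks \cite{BuSt} and used to detect connectedness in \cite{BLS}. The factor two for collapsing sets is familiar from \cite{BCS}, and our decomposition at a single small scale is in the spirit of \cite{Ch}.

Section \ref{sec:model} sets up the two optimization problems. Section \ref{sec:upper} constructs designs from networks, and Section \ref{sec:conv} extracts networks from designs and proves convergence. Section \ref{sec:steiner} treats the two-port mechanism. Section \ref{sec:concl} lists what remains open.

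\section{A network model for compliant mechanism problems}\label{sec:model}

\subsection{The two-phase problem}
Let $\Omega\subset\R^2$ be a bounded open convex polygon. Let $\Gamma_D\subset\partial\Omega$ be a nonempty finite union of closed segments. All segments in this paper have positive length. Given a constant positive definite elasticity tensor $E_0$, put
\[
V=\{u\in H^1(\Omega)^2:\ u=0\text{ on }\Gamma_D\},\qquad
(u,w)=\int_\Omega E_0e(u):e(w)\,dx,
\]
where $e(u)$ is the symmetric gradient. By Korn's inequality the associated norm $\|\cdot\|$ is equivalent to the $H^1$ norm. We identify functionals on $V$ with their Riesz representatives and fix a load $a\in V$.

A design is a set $\omega\subset\Omega$ of finite perimeter. We write $P(\omega)=|D\chi_\omega|(\R^2)$. Thus $\chi_\omega$ is extended by zero, as in the update formula of \cite{GY}, whereas the total variation in their problem $Q$ is taken in $\Omega$. For $K\ge1$ the state $u=u_K(\omega)\in V$ is defined by
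\begin{equation}\label{eq:state}
(a-u,w)=(K-1)\int_\omega E_0e(u):e(w)\,dx\qquad\forall w\in V.
\end{equation}
Thus $h=a-u$ is the load taken up by the additional stiffness in $\omega$. Choosing $w=u$ gives
\begin{equation}\label{eq:ball}
(a-u,u)\ge0,\qquad\text{that is,}\qquad \|u-a/2\|\le\|a\|/2 .
\end{equation}
For fixed $K$ the state depends continuously on $\chi_\omega\in L^1$. Moreover, $u_K(\omega)=(I+(K-1)A)^{-1}a$ for a nonnegative operator $A$ with kernel
\[
V_\omega=\{w\in V:\ e(w)=0\text{ a.e. in }\omega\}.
\]
Hence, as $K\to\infty$, the state converges strongly to the orthogonal projection $u_\infty(\omega)$ of $a$ onto $V_\omega$.

Let $\Phi:V\to\R$ be sequentially weakly continuous, $\beta\in(0,1)$ and $\Lambda>0$. Problem $Q$ is
\begin{equation}\label{eq:Q}
m(K,\beta,\Lambda)=\min\big\{\Phi(u_K(\omega))+\Lambda P(\omega):\ |\omega|\le\beta|\Omega|\big\}.
\end{equation}
The minimum exists by compactness in $BV$. In the compliant mechanism problem, $a$ and $b$ represent the boundary forces $q_{\rm in}$ and $q_{\rm out}$, and $\Phi(u)=(b,u)$. Multiplying the objective of \cite{GY} by $E_{\min}$ gives the form \eqref{eq:Q}, where $\Lambda$ is $E_{\min}$ times the coefficient of the perimeter. Tracking objectives in $L^2(\Omega)$ or $L^2(\partial\Omega)$ are also admissible.

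\subsection{Passive networks}
Let $\Rig=\{x\mapsto c+\theta x^\perp\}$ be the three-dimensional space of infinitesimal rigid motions. A \emph{polygonal continuum} is a connected finite union of closed segments. For such a set $\Sigma\subset\bar\Omega$ put
\[
B(\Sigma)=\{w\in V:\ w=R\text{ on }\Sigma\text{ for some }R\in\Rig\}^\perp ,
\]
where values on $\Sigma$ are traces. A force density $g\in L^2(\Sigma)^2$ is \emph{balanced} if $\int_\Sigma g\cdot R\,d\Hh=0$ for all $R\in\Rig$. By taking orthogonal complements, one sees that $B(\Sigma)$ is the closure of the loads given by balanced step densities on $\Sigma$. If $\Sigma$ contains a segment of $\Gamma_D$, every density on $\Sigma$ gives an element of $B(\Sigma)$, because the clamp supplies the reaction. If $B(\Sigma)\neq\{0\}$, then $\Sigma$ contains a segment outside $\Gamma_D$ and $B(\Sigma)$ has infinite dimension.

\begin{definition}\label{def:net}
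A \emph{network} $\Net$ is a finite, possibly empty, family of pairwise disjoint polygonal continua $\Sigma_k\subset\bar\Omega$. Its length is $|\Net|=\sum_k\Hh(\Sigma_k)$. Its set of \emph{states} is
\[
\St(\Net)=\Big\{u=a-\sum_kh_k:\ h_k\in B(\Sigma_k)\text{ and }(h_k,u)\ge0\text{ for every }k\Big\}.
\]
A state is \emph{lossless} if $(h_k,u)=0$ for every $k$. For $u\in V$ we set
\[
\Len(u)=\inf\Big\{\liminf_{j\to\infty}|\Net_j|:\ u_j\in\St(\Net_j),\ \|u_j-u\|\to0\Big\}\in[0,\infty].
\]
\end{definition}

The inequality $(h_k,u)\ge0$ expresses passivity: a component may move work from one place to another, but it cannot create any. All states satisfy \eqref{eq:ball}, so they lie in a set on which the weak topology is metrizable. The network problem $N$ is
\begin{equation}\label{eq:N}
m_N(\Lambda)=\inf\big\{\Phi(u)+2\Lambda|\Net|:\ \Net\text{ a network},\ u\in\St(\Net)\big\}
=\inf_V\,(\Phi+2\Lambda\Len).
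\end{equation}

For a connected network the inner problem is explicit. Let $\Pi$ be the orthogonal projection onto $B(\Sigma)$. The admissible loads $h$ form the ball in $B(\Sigma)$ with diameter $[0,\Pi a]$, and therefore
\begin{equation}\label{eq:formula}
\min_{u\in\St(\{\Sigma\})}(b,u)=(a,b)-\tfrac12\big((\Pi a,\Pi b)+\|\Pi a\|\,\|\Pi b\|\big).
\end{equation}
For $b=a$ this is the compliance of the body with $\Sigma$ rigid. If $\Pi a$ and $\Pi b$ are linearly independent, it is strictly smaller than the output $(a,b)-(\Pi a,\Pi b)$ obtained with $\Sigma$ rigid.

\begin{lemma}\label{lem:states}
Let $\Net$ be a network.
\begin{enumerate}
\item The lossless states are weakly dense in $\St(\Net)$.
\item Let $u\in V$ and $h_k\in B(\Sigma_k)$ satisfy $\|a-u-\sum h_k\|\le\epsilon$ and $\sum(h_k,u)^-<\epsilon^2$, where $t^-=\max(-t,0)$. Then $\dist(u,\St(\Net))\le4\epsilon$.
\end{enumerate}
\end{lemma}
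\begin{proof}
In both parts we ignore the indices with $h_k=0$. For the others we can choose $g_k\in B(\Sigma_k)$ of any prescribed norms, orthogonal to each other, to $u$, to all the $h_j$, and to any given finite set. Put $g=\sum g_k$ and $\tilde h_k=h_k+g_k$.

(1) Let $u=a-\sum h_k$ be a state and take $\|g_k\|^2=(h_k,u)$. Then $u-g=a-\sum\tilde h_k$ and $(\tilde h_k,u-g)=0$. By enlarging the finite set we make $g$ tend weakly to zero.

(2) Take $\|g_k\|^2>(h_k,u)^-$ with $\|g\|\le\epsilon$, and let $\tilde u=u+g$. Then $(\tilde h_k,\tilde u)>0$. The operators $A_kw=(\tilde h_k,w)\tilde h_k/(\tilde h_k,\tilde u)$ are nonnegative, have range in $B(\Sigma_k)$, and satisfy $A_k\tilde u=\tilde h_k$. Hence $u'=(I+\sum A_k)^{-1}a$ is a state, and
$\|u'-\tilde u\|\le\|a-\tilde u-\sum\tilde h_k\|\le3\epsilon$.
\end{proof}

\section{Realization of networks by thin designs}\label{sec:upper}
The construction has three stages:
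\begin{enumerate}
\item Turn a linkage of curves into a design whose perimeter is twice its length;
\item Replace a segment by a linkage of almost the same length that transmits a prescribed force and moment;
\item Assemble these linkages along a tree.
\end{enumerate}

\subsection{From linkages to designs}
A \emph{linkage} is a finite family of polygonal continua $X_i\subset\Omega$, called bodies, with the following property. A point that lies in more than one body lies in exactly two, and it is a vertex of degree one of both. Such a point is a \emph{pin}. We write $X=\bigcup X_i$. A \emph{motion} of the linkage is a family $R_i\in\Rig$ with $R_i(p)=R_j(p)$ at every pin $p\in X_i\cap X_j$.

\begin{lemma}\label{lem:thick}
For a linkage $X$ and small $t>0$ there are open designs $\omega^t$ within distance $t$ of $X$, with $|\omega^t|\to0$ and $P(\omega^t)\to2\Hh(X)$ as $t\to0$, such that:
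\begin{enumerate}
\item the traces on the bodies of any $w\in V_{\omega^t}$ form a motion;
\item if $U\in V$ is Lipschitz near $X$ and rigid on each body, then there are $U^t\in V_{\omega^t}$ with $U^t\to U$ in $V$ and $U^t=U$ at distance more than $2t$ from $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tau(x)$ be the minimum of $1$ and the distance from $x$ to the set of pins. Define
\[
\omega_i^t=\{x:\ \dist(x,X_i)<t\,\tau(x)\},\qquad \omega^t=\bigcup_i\omega_i^t .
\]
The set $\omega_i^t$ is a connected thin neighborhood of $X_i$ minus its pins, and it narrows to a sector at each pin. For small $t$ the sets $\omega_i^{2t}$ are disjoint. Apart from pieces of length $O(t)$ near the vertices, $\partial\omega^t$ consists of two graphs of slope $O(t)$ over each segment of $X$. This gives the limits of the area and the perimeter.

A function $w\in V_{\omega^t}$ equals a rigid motion $R_i$ on $\omega_i^t$. If $R_i(p)\ne R_j(p)$ at a pin, then $\int_{\partial B(p,s)}|\nabla w|^2\,d\Hh\ge c/s$ for almost every small $s$. This contradicts $w\in H^1$ and proves (1).

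For (2), let $U=R_i$ on $X_i$, and set
\[
U^t=U+\sum_i\kappa_i(R_i-U),\qquad
\kappa_i=\min\Big\{1,\Big(2-\frac{\dist(\cdot,X_i)}{t\tau}\Big)_+\Big\}.
\]
On $\omega_i^{2t}$ we have $|R_i-U|\le Ct\tau$ and $|\nabla\kappa_i|\le C/(t\tau)$. So $U^t-U$ has a uniformly bounded gradient and vanishes outside a set of area $O(t)$.
\end{proof}

\subsection{Transmission along a segment}
A \emph{wrench} is a linear functional $W$ on $\Rig$. Its moment about $x$ is $M_W(x)=W\big((\cdot-x)^\perp\big)$, which is an affine function of $x$. If $M_W(x)\ne0$, then
\begin{equation}\label{eq:iso}
R\longmapsto\big(R(x),W(R)\big)\quad\text{is an isomorphism from $\Rig$ onto $\R^2\times\R$.}
\end{equation}
So a short rigid piece at $x$ can follow any prescribed displacement, and its rotation is still free to give $W(R)$ a prescribed value. The next lemma is built on this observation.

\begin{lemma}\label{lem:strand}
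Let $I\subset\Omega$ be a segment with ends $x^\pm$, and let $W$ be a wrench whose moment has no zero on $I$. Let $u\in V$ be Lipschitz near $I$ and equal to $R^\pm\in\Rig$ near $x^\pm$, with $W(R^-)=W(R^+)$. For every $\epsilon>0$ there are a linkage $X$, with bodies $X^\pm\ni x^\pm$, and a Lipschitz function $v$ with $\|v\|<\epsilon$, such that:
\begin{enumerate}
\item $\Hh(X)\le(1+\epsilon)\Hh(I)$, and $X$ and the support of $v$ lie in the rectangle with axis $I$ and width $\epsilon$; near $x^\pm$ the set $X$ coincides with $I$ and $v=0$;
\item in every motion of $X$, the wrench $W$ takes the same value on the motions of $X^-$ and $X^+$;
\item $u+v$ is rigid on each body and equals $R^\pm$ on $X^\pm$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take coordinates with $I=[0,L]\times\{0\}$. Fix a small $\alpha>0$, let $n$ be a large even integer, and put $\ell=L/n$ and $\lambda=\alpha\ell$. For $1\le i\le n$ let $s_i=(i-\frac12)\ell$ and $x_i=(s_i,0)$. By \eqref{eq:iso} there are uniformly bounded $\Delta_i\in\Rig$ with
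\[
\Delta_i(x_i)=\big((-1)^i/4,\,1\big),\qquad W(\Delta_i)=0 .
\]

\emph{The linkage.} For each $i$ remove from $I$ the interval $(s_i-\lambda,s_i+\lambda)$. On its left add the vertical crossbar with ends $p_i^\pm=(s_i-\lambda,\pm\lambda)$. From each $p_i^\pm$ draw a bar, in a direction $t_i^\pm$ perpendicular to $\Delta_i(p_i^\pm)$, up to the vertical line through $(s_i+\lambda,0)$. Both bars have slope $-(-1)^i/4+O(\ell)$, so they are disjoint and end on opposite sides of $I$. Join these two ends by a second vertical crossbar.

The remaining pieces of $I$, each with its adjacent crossbars, are bodies $Y_0=X^-,Y_1,\dots,Y_n=X^+$. Each bar is also a body, pinned to $Y_{i-1}$ and $Y_i$. The total length is at most $(1+10\alpha)L$.

\emph{Its motions.} The component of a rigid motion along a line is constant on that line. Hence motions $R_{i-1},R_i$ of $Y_{i-1},Y_i$ extend to the two bars between them if and only if
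\[
t_i^\pm\cdot(R_i-R_{i-1})(p_i^\pm)=0 .
\]
These two conditions are independent, since the bars lie on different lines, and $\Delta_i$ satisfies both. They are therefore equivalent to
\begin{equation}\label{eq:joint}
R_i-R_{i-1}\in\R\Delta_i .
\end{equation}
Since $W(\Delta_i)=0$, this proves (2).

\emph{The displacement.} For $x\in I$ let $\xi_x\in\Rig$ be determined by $\xi_x(x)=u(x)$ and $W(\xi_x)=W(R^-)$. The map $x\mapsto\xi_x$ is Lipschitz and equals $R^\pm$ near $x^\pm$. For even $i$ put $R_i=\xi_{(i\ell,0)}$. For odd $i$ the difference $R_{i+1}-R_{i-1}$ lies in $\ker W$ and has size $O(\ell)$. By \eqref{eq:iso} the pair $\Delta_i,\Delta_{i+1}$ is a basis of $\ker W$, uniformly in $i$ and $n$. So
\[
R_{i+1}-R_{i-1}=c\,\Delta_i+c'\Delta_{i+1}\qquad\text{with }c,c'=O(\ell).
\]
Put $R_i=R_{i-1}+c\,\Delta_i$. Then \eqref{eq:joint} holds for all $i$, and we obtain a motion of $X$.

Let $v$ be this motion minus $u$, as a function on $X$. It is continuous, it is $O(\ell)$, and it vanishes on neighborhoods of $x^\pm$ that do not depend on $n$. Its derivative along $X$ is $O(1)$ on the $Y_i$ and $O(1/\alpha)$ on the bars. Any two points of $X$ are joined in $X$ by a path of length comparable to their distance, so $v$ is Lipschitz with a constant $C(\alpha)$.

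Extend $v$ to $\R^2$ with bounds of the same order. Multiply it by a cutoff at distance $2\ell$ from the axis, and by a fixed cutoff in the first coordinate near the two ends, without changing it on $X$. Then $\|v\|^2\le C(\alpha)\ell$. Choosing first $\alpha$ and then $\ell$ small gives (1) and (3).
\end{proof}

\subsection{Assembly along a tree}
\begin{proposition}\label{prop:tree}
Let $\Sigma\subset\Omega$ be a polygonal continuum with an open neighborhood $O\Subset\Omega$. Let $h$ be the load of a nonzero balanced step density $g$ on $\Sigma$. Let $u\in V$ be Lipschitz on $O$ with $(h,u)=0$. For every $\epsilon>0$ there are a design $\omega\subset O$, a load $h'\in V_\omega^\perp$ and a function $u'\in V_\omega$, equal to $u$ outside $O$, with
\[
|\omega|<\epsilon,\qquad P(\omega)<2\Hh(\Sigma)+\epsilon,\qquad\|h'-h\|+\|u'-u\|<\epsilon .
\]
\end{proposition}
\begin{proof}
\emph{Step 1: a tree with short terminals.} Divide $\Sigma$ into $O(n)$ segments $I_j$ of length comparable to $1/n$, with no vertex of $\Sigma$ in their interiors. Let $x_j$ be their midpoints. Cut the cycles of $\Sigma$ and split its vertices of degree larger than three, by changes in arbitrarily small discs away from the $x_j$. At each $x_j$ attach a perpendicular segment of length $2n^{-2}$, and call its outer half $T_j$ a \emph{terminal}. Remove all branches that contain no terminal. For large $n$ we obtain a tree in $O$ of length at most $\Hh(\Sigma)+O(1/n)$. Its vertices have degree at most three, and it ends precisely in the terminals.

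\emph{Step 2: moving the load to the terminals.} The trace and Poincar\'e inequalities, applied on $O(\log n)$ dyadic discs about $x_j$, show that the means of $w\in H^1(\Omega)^2$ over $I_j$ and over $T_j$ differ by at most
$C\sqrt{\log n}\,\|\nabla w\|_{L^2(B(x_j,C/n))}$.
Spread the force $\int_{I_j}g\,d\Hh$ uniformly over $T_j$. The discs have bounded overlap, so the load changes by $O(\sqrt{n^{-1}\log n})$ in the dual of $H^1$.

To restore the balance, fix three step densities on $\Sigma$ whose wrenches form a basis of $\Rig^*$. Move them to the terminals in the same way, and subtract a combination with coefficients tending to zero. We obtain loads $h_n\to h$ of the form
\begin{equation}\label{eq:hn}
(h_n,w)=\sum_jW_j(\pi_jw),\qquad W_j\in\Rig^*,\qquad\sum_jW_j=0,
\end{equation}
where $\pi_j$ is the $L^2(T_j)$-projection onto $\Rig$.

From now on an \emph{edge} means an edge of the tree other than a terminal. For an oriented edge $E$ let $W_E$ be the sum of the $W_j$ over the terminals behind $E$. There are terminals on both sides of $E$. So $W_E$ ranges over all of $\Rig^*$ as $(W_j)$ ranges over the families with sum zero. Likewise, at a vertex of degree three, the wrenches of two of the edges range over all pairs. After an arbitrarily small perturbation of $(W_j)$ we may therefore assume:
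\begin{itemize}
\item the moment of $W_E$ is nonzero at both ends of $E$;
\item at each vertex of degree three, two of the three wrenches are linearly independent.
\end{itemize}
The moment of $W_E$ then has at most one zero on $E$. We declare it an additional vertex.

\emph{Step 3: preparing the displacement.} Make $u$ constant on each disc $B(x_j,3n^{-2})$ by a cutoff in $B(x_j,4n^{-2})$. This changes $u$ by $O(n^{-3/2})$ in $V$. Do the same to a fixed $z\in C_c^\infty(O)^2$ with $(h,z)=1$, and subtract a small multiple of the result. We obtain $u_n\to u$, equal to a constant $c_j$ near $T_j$, with
\[
(h_n,u_n)=\sum_jW_j(c_j)=0 .
\]
Now fix a large $n$. Let $p_E$ be the sum of $W_j(c_j)$ over the terminals behind $E$. Both $W_E$ and $p_E$ change sign with the orientation of $E$.

Let $y$ be a vertex that is not on a terminal, and orient its edges towards $y$. Then $\sum W_E=0$ and $\sum p_E=0$ over these edges. By the two properties in Step 2, there is $R_y\in\Rig$ with
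\begin{equation}\label{eq:vertex}
W_E(R_y)=p_E\qquad\text{for every edge $E$ at $y$}.
\end{equation}
At the inner end $y$ of $T_j$, \eqref{eq:vertex} holds with $R_y=c_j$. Near each vertex $y$ not on a terminal, replace $u_n$ by $u_n+\kappa(R_y-u_n)$. Here $\kappa$ is the logarithmic cutoff equal to $1$ on $B(y,s^2)$ and to $0$ outside $B(y,s)$. The change tends to zero in $V$ as $s\to0$. The resulting function $\hat u$ is Lipschitz on $O$ and equals $R_y$ near each end $y$ of each edge.

\emph{Step 4: the linkage.} At both ends of each edge keep a short stub, on a neighborhood of which $\hat u=R_y$. By \eqref{eq:vertex}, Lemma \ref{lem:strand} applies to the rest of the edge with $W=W_E$. Take the rectangles so thin that they are disjoint and meet the stubs only at their end points. At each vertex, unite the stubs, the adjacent end bodies, and the terminal if there is one, into a single body.

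This gives a linkage whose length is as close as we wish to that of the tree. It also gives a function, arbitrarily close to $\hat u$ in $V$ and Lipschitz on $O$, that is rigid on every body. Lemma \ref{lem:thick} now provides $\omega$ and $u'$.

Finally, let $w\in V_\omega$, and let $\tilde R_y$ be its motion on the body at $y$. Summation by parts on the tree and Lemma \ref{lem:strand}(2) give
\[
(h_n,w)=\sum_{E=(y,y')}W_E(\tilde R_y-\tilde R_{y'})=0 .
\]
So $h'=h_n$ belongs to $V_\omega^\perp$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\Net$ be a network and $u\in\St(\Net)$. There are designs $\omega_j$ with
\[
|\omega_j|\to0,\qquad u_\infty(\omega_j)\rightharpoonup u,\qquad\limsup_jP(\omega_j)\le2|\Net| .
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:states}(1) we may assume that $u=a-\sum h_k$ is lossless. Discard the indices with $h_k=0$. The other $h_k$ are linearly independent, since as functionals they have disjoint supports.

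Approximate each $h_k$ by a balanced step density. Then transport all these densities into $\Omega$ by one homothety, with center in $\Omega$ and ratio slightly less than one. This preserves balance and disjointness and does not increase length. The loads change arbitrarily little in norm, because the trace map into $L^2(\Sigma_k)$ is compact. By linear independence, we can approximate $u$ by a function in $V\cap C^\infty(\Omega)^2$ that is orthogonal to all the new loads.

Apply Proposition \ref{prop:tree} in disjoint neighborhoods of the new continua, and let $\omega$ be the union of the resulting designs. For any $\epsilon>0$ we can thus arrange that
\[
|\omega|<\epsilon,\quad P(\omega)<2|\Net|+\epsilon,\quad
\dist(u,V_\omega)<\epsilon,\quad\dist(a-u,V_\omega^\perp)<\epsilon .
\]
The projection $u_\infty(\omega)$ of $a$ onto $V_\omega$ is then within $2\epsilon$ of $u$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}
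We now show that no sequence of thin designs does better than a network. The difficulty is that a design may have very many components, and chains of them may act as one body.

\subsection{Mathematical tools}
We use the following known results. A \emph{continuum} is a compact connected set.

\begin{lemma}[{\cite[Chapter 13]{Maggi}}]\label{tool:poly}
A bounded set of finite perimeter in $\R^2$ is the $L^1$ limit of open sets bounded by finitely many disjoint closed polygons, with convergence of the perimeters and weak$^*$ convergence of the perimeter measures. These sets can be taken in any neighborhood of its closure.
\end{lemma}

\begin{lemma}[{\cite[Theorem 2.56]{AFP}}]\label{tool:density}
If a Radon measure $\nu$ satisfies $\limsup_{s\to0}\nu(B(z,s))/(2s)\ge1$ at every point $z$ of a Borel set $A$, then $\Hh(A)\le\nu(A)$.
\end{lemma}

\begin{lemma}[{\cite[Section 3.2]{Falconer}}]\label{tool:golab}
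A continuum of finite length is arcwise connected. Moreover, $\Hh$ is lower semicontinuous along Hausdorff convergent sequences of continua (Go\l\c{a}b's theorem).
\end{lemma}

It follows that any finite subset of a continuum $\Gamma\subset\bar\Omega$ of finite length, with at least two points, lies in a polygonal continuum in $\bar\Omega$ of length at most $\Hh(\Gamma)$. Indeed, join the points one after another by arcs of $\Gamma$ so as to form a tree, and replace its edges by chords.

\begin{lemma}\label{lem:poincare}
Let $x\in\bar\Omega$, let $\delta$ be small, and put $D=B(x,4\delta)\cap\Omega$. Let $\Sigma\subset\bar\Omega$ be a polygonal continuum with $\diam\Sigma\ge\delta$ and $\dist(x,\Sigma)\le2\delta$. If $w\in H^1(\Omega)^2$ equals $R\in\Rig$ on $\Sigma$, then
\[
\delta^{-1}\|w-R\|_{L^2(D)}+\|\nabla(w-R)\|_{L^2(D)}\le C(\Omega)\|\nabla w\|_{L^2(D)} .
\]
\end{lemma}
\begin{proof}
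Rescale to $\delta=1$, and subtract the mean of $w$ over $D$ from both $w$ and $R$. The set $D$ is convex and its inradius is bounded below. So $w|_D$ has an extension with $H^1(\R^2)$ norm at most $C\|\nabla w\|_{L^2(D)}$.

In suitable coordinates, $\Sigma\cap B(x,3)$ contains a point $(s,y(s))$ for each $s\in[0,\frac12]$. The Sobolev inequality on vertical lines gives
\[
\int_0^{1/2}|R(s,y(s))|^2\,ds\le C\|\nabla w\|_{L^2(D)}^2 .
\]
If $\theta$ is the rotation of $R$, then $|R(p)-R(q)|=|\theta|\,|p-q|$. Hence the left side controls $\theta^2$, and then $\|R\|_{H^1(D)}^2$.
\end{proof}

\subsection{The limit distance}\label{sec:dist}
Let $K_n\ge1$, and let $\omega_n$ be designs such that
\[
|\omega_n|\to0,\qquad u_n:=u_{K_n}(\omega_n)\rightharpoonup u,\qquad|D\chi_{\omega_n}|\stackrel{*}{\rightharpoonup}\mu ,
\]
where $\mu$ is a finite measure on $\bar\Omega$. Then $P(\omega_n)\to\mu(\bar\Omega)$. Put $h=a-u$.

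For each fixed $n$ the state is continuous in the design. By a small homothety and Lemma \ref{tool:poly}, we may therefore assume that $\omega_n\Subset\Omega$ is open and bounded by finitely many disjoint closed polygons. This does not change $u$ or $\mu$.

Let $d_n(x,y)$ be the infimum, over polygonal paths from $x$ to $y$ in $\bar\Omega$, of the length traveled outside $\bar\omega_n$. This is a pseudometric with $d_n(x,y)\le|x-y|$, and $d_n(\cdot,y)$ is constant on each component of $\omega_n$. Along a subsequence, $d_n$ converges uniformly to a pseudometric $d$.

\begin{lemma}\label{lem:geo}
Any $x,y\in\bar\Omega$ are joined by a Lipschitz curve $\gamma\subset\bar\Omega$ such that $d(x,z)+d(z,y)=d(x,y)$ for all $z\in\gamma$, and
\begin{equation}\label{eq:geo}
\Hh(A)\le\tfrac12\mu(A)+d(x,y)\qquad\text{for every Borel set }A\subset\gamma .
\end{equation}
\end{lemma}
We call such a curve a \emph{geodesic}, and we call $d(x,y)$ its \emph{cost}.
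\begin{proof}
Take a path $\gamma_n$ from $x$ to $y$ whose length outside $\bar\omega_n$ is at most $d_n(x,y)+1/n$. Two points in a component of $\bar\omega_n$ can be joined within it by a path of length at most twice its perimeter: follow the straight segment, and go along the boundary wherever the segment leaves the component. Taking the components in the order in which they are met, replace the part of $\gamma_n$ between its first and last visits by such a path. The total length of $\gamma_n$ is then bounded.

Along a subsequence, the $\gamma_n$ with constant speed converge uniformly to a Lipschitz curve $\gamma$. The length measures of the parts of $\gamma_n$ outside $\bar\omega_n$ converge to a measure $\rho$ of mass at most $d(x,y)$. The additivity of $d$ along $\gamma$ follows from the near optimality of $\gamma_n$.

By the area formula, $\Hh$-almost every $z\in\gamma$ has the form $\gamma(t)$ for an interior parameter $t$ with $\gamma'(t)\ne0$. Put the origin at $z$ and the first axis along $\gamma'(t)$, and fix $\epsilon<1/4$. For small $s$ and then large $n$, the path $\gamma_n$ meets each vertical line $x_1=\sigma$ with $|\sigma|<(1-\epsilon)s$ at a point with $|x_2|<\epsilon s$.

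Consider those $\sigma$ for which such a point lies in $\bar\omega_n$. Except for a set of $\sigma$ of measure at most $|\omega_n|/(\epsilon s)$, both intervals $\epsilon s<\pm x_2<2\epsilon s$ of the line contain points outside $\bar\omega_n$. Almost every such line therefore meets $\partial\omega_n$ at least twice in $B(z,s)$. The other values of $\sigma$ are projections of points of $\gamma_n\cap B(z,s)$ outside $\bar\omega_n$. Integrating in $\sigma$ and letting $n\to\infty$ gives
\[
\big(\tfrac12\mu+\rho\big)\big(\bar B(z,s)\big)\ge2(1-\epsilon)s .
\]
Lemma \ref{tool:density} now yields \eqref{eq:geo}.
\end{proof}

\begin{lemma}\label{lem:strong}
For every $x\in\bar\Omega$ we have $d_n(\cdot,x)\to d(\cdot,x)$ strongly in $H^1(\Omega)$.
\end{lemma}
\begin{proof}
The convergence holds weakly and $|\nabla d_n(\cdot,x)|\le1$. So it suffices to prove that $|\nabla d(\cdot,x)|\ge1$ almost everywhere. At almost every $z\ne x$, the function $d(\cdot,x)$ is differentiable and $\mu(\bar B(z,s))=O(s^2)$. Choose $y$ on a geodesic from $z$ to $x$ with $|y-z|=s$. Apply \eqref{eq:geo} to the part in $\bar B(z,s)$ of a geodesic from $z$ to $y$. This gives
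$d(z,x)-d(y,x)=d(z,y)\ge s-O(s^2)$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $\zeta_n$ be uniformly Lipschitz functions, constant on each component of $\omega_n$, with $\zeta_n\to\zeta$ in $H^1(\Omega)$.
\begin{enumerate}
\item If $\zeta_n=0$ on $\Gamma_D$, then $(h,\zeta R)=0$ for all $R\in\Rig$.
\item If $\zeta_n\ge0$, then $(h,\zeta u)\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
In $\omega_n$ we have $e(\zeta_nR)=0$ and $e(\zeta_nu_n)=\zeta_ne(u_n)$. So \eqref{eq:state} gives $(a-u_n,\zeta_nR)=0$ in case (1), and this passes to the limit. In case (2) it gives
\[
(a,\zeta_nu_n)\ge(u_n,\zeta_nu_n)
=\int_\Omega\zeta_nE_0e(u_n):e(u_n)\,dx+\int_\Omega E_0e(u_n):(u_n\otimes\nabla\zeta_n)\,dx .
\]
Here $\zeta_n\to\zeta$ uniformly, while $u_n\to u$ and $\nabla\zeta_n\to\nabla\zeta$ in $L^4$. Hence the left side and the last integral converge, and the first integral is lower semicontinuous. We obtain $(a,\zeta u)\ge(u,\zeta u)$.
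\end{proof}

\subsection{Extraction of a network}
\begin{proposition}\label{prop:lower}
In the setting of Section \ref{sec:dist}, $2\Len(u)\le\mu(\bar\Omega)$.
\end{proposition}
\begin{proof}
Fix $\eta\in(0,1/20)$. Let $\delta>0$ be small and put $r=\eta\delta$. Constants $C$ may depend on $\eta$ but not on $\delta$.

\emph{Step 1: a partition of unity.} Choose a maximal set of points $x_\alpha\in\bar\Omega$ whose mutual $d$-distances are at least $r$. They are also $r$-separated in the Euclidean sense, so there are finitely many. Write $D_\alpha(t)=\{x\in\bar\Omega:d(x,x_\alpha)\le t\}$.

Call $\alpha$ \emph{long} if $D_\alpha(2r)$ contains a point $y_\alpha$ with $|y_\alpha-x_\alpha|\ge\delta$, and \emph{short} otherwise. Call two long indices \emph{adjacent} if their centers have $d$-distance at most $6r$. Let $G_k$ be the connected components of the resulting graph, and put
\[
A_k=\bigcup_{\alpha\in G_k}D_\alpha(2r),\qquad A_k'=\bigcup_{\alpha\in G_k}D_\alpha(3r).
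\]
The sets $A_k'$ are pairwise disjoint. The sets $A_k$ have mutual Euclidean distances at least $2r$.

Let $\varphi_\alpha=(2-d(\cdot,x_\alpha)/r)_+$. Consider the functions $\varphi_\alpha$ with $\alpha$ short, together with the functions $\max_{\alpha\in G_k}\varphi_\alpha$. Their sum is at least $1$, and at most $C$ of them are nonzero at any point. Dividing by the sum gives nonnegative functions $\psi_\alpha$ and $\zeta_k$ with
\[
\sum_{\alpha\text{ short}}\psi_\alpha+\sum_k\zeta_k=1,\qquad|\nabla\psi_\alpha|+|\nabla\zeta_k|\le C/\delta .
\]
They are supported in $D_\alpha(2r)\subset B(x_\alpha,\delta)$ and in $A_k$, respectively.

The same formulas with $d_n$ in place of $d$ give uniformly Lipschitz functions that are constant on the components of $\omega_n$. These converge in $H^1$, by Lemma \ref{lem:strong} and the continuity of the maximum in $H^1$. If the compact set $D_\alpha(2r)$ or $A_k$ misses $\Gamma_D$, the corresponding approximations vanish on $\Gamma_D$ for large $n$. By Lemma \ref{lem:test}, for all $R\in\Rig$,
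\begin{equation}\label{eq:pieces}
\begin{gathered}
(h,\psi_\alpha R)=0\ \text{ if }D_\alpha(2r)\cap\Gamma_D=\emptyset,\qquad
(h,\zeta_kR)=0\ \text{ if }A_k\cap\Gamma_D=\emptyset,\\
(h,\zeta_ku)\ge0\ \text{ for every }k .
\end{gathered}
\end{equation}

\emph{Step 2: a continuum for each $G_k$.} We grow a continuum $\Gamma\subset A_k'$ by adding geodesics. The first move takes a geodesic from $x_\alpha$ to $y_\alpha$ for one $\alpha\in G_k$. The later moves are of two kinds.
\begin{itemize}
\item Suppose that $D_\alpha(2r)$ misses $\Gamma$ for some $\alpha\in G_k$. Since $G_k$ is connected, we can choose such an $\alpha$ adjacent to an index $\alpha'$ for which $D_{\alpha'}(2r)$ meets $\Gamma$. Add geodesics from a point of that intersection to $x_{\alpha'}$, from $x_{\alpha'}$ to $x_\alpha$, and from $x_\alpha$ to $y_\alpha$. The last one lies in $D_\alpha(2r)$, so it is disjoint from the old $\Gamma$.
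\item Suppose that every $D_\alpha(2r)$ with $\alpha\in G_k$ meets $\Gamma$, but one of them contains a point $y$ with $\dist(y,\Gamma)\ge\delta$. Add geodesics from $y$ to $x_\alpha$, and from $x_\alpha$ to a point of $\Gamma\cap D_\alpha(2r)$.
\end{itemize}
Each move costs at most $10r$ and increases $\Hh(\Gamma)$ by at least $\delta$. Apply \eqref{eq:geo} to the new part of each geodesic. After $j$ moves we get
\[
j\delta\le\Hh(\Gamma)\le\tfrac12\mu(\Gamma)+10\eta j\delta .
\]
So the process stops, and then every point of $A_k$ is within distance $\delta$ of $\Gamma$. If $A_k$ meets $\Gamma_D$, join $\Gamma$ to $\Gamma_D$ inside $A_k$ at a further cost of at most $4r$. The total cost is at most $14\eta\Hh(\Gamma)$. Therefore
\[
(1-14\eta)\Hh(\Gamma)\le\tfrac12\mu(A_k').
\]

By the remark after Lemma \ref{tool:golab}, we can replace $\Gamma$ by a polygonal continuum $\Sigma_k$ that is no longer, has diameter at least $\delta$, and comes within $2\delta$ of every point of $A_k$. If $A_k$ meets $\Gamma_D$, we keep a point of $\Gamma_D$ in $\Sigma_k$ and add to $\Sigma_k$ a segment of $\Gamma_D$ of length $r$ through that point. Then
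\begin{equation}\label{eq:length}
2\sum_k\Hh(\Sigma_k)\le\frac{1+\eta}{1-14\eta}\,\mu(\bar\Omega).
\end{equation}
Let $N_k$ be the $4\delta$-neighborhood of $A_k$ in $\Omega$. Since the $A_k$ are $2r$-separated, the $N_k$ overlap at most $C$ times. Also $|N_k|\le C\delta\Hh(\Sigma_k)$. As $h$ does not depend on $\delta$, it follows that
\begin{equation}\label{eq:small}
\sum_k\|e(h)\|_{L^2(N_k)}^2\to0\qquad\text{as }\delta\to0 .
\end{equation}

\emph{Step 3: the short indices are negligible.} Let $w\in V$. If $D_\alpha(2r)$ misses $\Gamma_D$, let $c_\alpha$ be the mean of $w$ over $B(x_\alpha,2\delta)\cap\Omega$. Otherwise let $c_\alpha=0$. By \eqref{eq:pieces},
\[
\sum_{\alpha\text{ short}}(h,\psi_\alpha w)=(h,z),\qquad
z=\sum_{\alpha\text{ short}}\psi_\alpha(w-c_\alpha)\in V .
\]
Use the Poincar\'e inequality on these discs, with the boundary condition in the second case. It gives $\|z\|\le C\|w\|$ and $\|z\|_{L^2}\le C\delta\|w\|$. A bounded sequence in $V$ that tends to zero in $L^2$ tends weakly to zero. Hence
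\begin{equation}\label{eq:short}
\sup_{\|w\|\le1}\Big|\sum_{\alpha\text{ short}}(h,\psi_\alpha w)\Big|\to0\qquad\text{as }\delta\to0 .
\end{equation}

\emph{Step 4: moving the remaining load onto the continua.} Let $w\in V$ be equal to $R\in\Rig$ on $\Sigma_k$. If $A_k$ meets $\Gamma_D$, then $R$ vanishes on a segment and so $R=0$. Otherwise $(h,\zeta_kR)=0$. In both cases $(h,\zeta_kw)=(h,\zeta_k(w-R))$. Cover $A_k$ by discs of radius $\delta$ with $\delta$-separated centers in $A_k$, and apply Lemma \ref{lem:poincare} at each center. This yields
\[
|(h,\zeta_kw)|\le C\,\|e(h)\|_{L^2(N_k)}\|\nabla w\|_{L^2(N_k)} .
\]
By the Hahn--Banach theorem there is $f_k\in V$ such that $(f_k,w)=(h,\zeta_kw)$ for these $w$, and such that $|(f_k,w)|$ obeys the same bound for all $w\in V$. Define $h_k$ by
\[
(h_k,w)=(h,\zeta_kw)-(f_k,w)\qquad\forall w\in V.
\]
Then $h_k\in B(\Sigma_k)$.

By \eqref{eq:small} and the bounded overlap, $\sum_k|(f_k,w)|\le o(1)\|w\|$ as $\delta\to0$. Together with \eqref{eq:short} and the inequality in \eqref{eq:pieces}, this gives
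\[
\Big\|h-\sum_kh_k\Big\|\to0,\qquad\sum_k(h_k,u)^-\le\sum_k|(f_k,u)|\to0 .
\]
If some of the $\Sigma_k$ intersect, replace them by their union and add their loads. This preserves both limits and \eqref{eq:length}, and we now have a network. By Lemma \ref{lem:states}(2), the distance from $u$ to its set of states tends to zero with $\delta$. So $2\Len(u)$ is bounded by the right side of \eqref{eq:length}. Finally let $\eta\to0$.
\end{proof}

\subsection{Relation between the two optimization problems}
\begin{theorem}\label{thm:main}
Let $\Omega$, $\Gamma_D$ and $a$ be as in Section \ref{sec:model}. Let $K_n\to\infty$ and $u\in V$.
\begin{enumerate}
\item If $|\omega_n|\to0$ and $u_{K_n}(\omega_n)\rightharpoonup u$, then $\liminf_nP(\omega_n)\ge2\Len(u)$.
\item If $\Len(u)<\infty$, there are designs with $|\omega_n|\to0$, $u_{K_n}(\omega_n)\rightharpoonup u$ and $P(\omega_n)\to2\Len(u)$.
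\end{enumerate}
\end{theorem}
\begin{proof}
For (1) we may assume that the lower limit is finite. Pass to a subsequence that realizes it and along which the perimeter measures converge, and apply Proposition \ref{prop:lower}.

For (2), Theorem \ref{thm:upper} and a diagonal argument give designs $\omega^j$ with $|\omega^j|\to0$, $u_\infty(\omega^j)\rightharpoonup u$ and $\limsup_jP(\omega^j)\le2\Len(u)$. For fixed $j$ we have $u_{K_n}(\omega^j)\to u_\infty(\omega^j)$. So we take $\omega_n=\omega^{j(n)}$, where $j(n)\to\infty$ slowly enough. The perimeters converge by (1).
\end{proof}

\begin{theorem}\label{thm:values}
For every sequentially weakly continuous $\Phi$ and every $\Lambda>0$,
\[
\lim_{\beta\to0}\liminf_{K\to\infty}m(K,\beta,\Lambda)
=\lim_{\beta\to0}\limsup_{K\to\infty}m(K,\beta,\Lambda)=m_N(\Lambda).
\]
If $\beta_n\to0$, $K_n\to\infty$ and $m(K_n,\beta_n,\Lambda)\to m_N(\Lambda)$, then every weak accumulation point of optimal states of problem $Q$ minimizes $\Phi+2\Lambda\Len$.
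\end{theorem}
\begin{proof}
By Theorem \ref{thm:main}(2), $\limsup_Km(K,\beta,\Lambda)\le m_N(\Lambda)$ for every $\beta>0$. Conversely, let $\beta_n\to0$ and $K_n\to\infty$. The optimal states are bounded. Along any subsequence on which they converge weakly to some $u$, Theorem \ref{thm:main}(1) gives
\[
\liminf_nm(K_n,\beta_n,\Lambda)\ge\Phi(u)+2\Lambda\Len(u)\ge m_N(\Lambda).
\]
Both statements follow.
\end{proof}

\section{Steiner trees for the two-port mechanism}\label{sec:steiner}
We return to the objective $\Phi(u)=(b,u)$ of \cite{GY}. In this section the volume bound $\beta\in(0,1)$ is arbitrary and fixed.

\subsection{The ideal output}
Let $S_{\rm in}$ and $S_{\rm out}$ be disjoint closed segments of $\partial\Omega\setminus\Gamma_D$, and put $S=S_{\rm in}\cup S_{\rm out}$. Let $q_{\rm in},q_{\rm out}\in\R^2$ be nonzero vectors, neither of which is a negative multiple of the other. This includes the force inverter, in which they have the same direction. Define $a,b\in V$ by
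\[
(a,w)=\int_{S_{\rm in}}q_{\rm in}\cdot w\,d\Hh,\qquad
(b,w)=\int_{S_{\rm out}}q_{\rm out}\cdot w\,d\Hh .
\]
They are linearly independent. Put
\[
u^*=\frac a2-\frac{\|a\|}{2\|b\|}\,b,\qquad
h^*=a-u^*=\frac a2+\frac{\|a\|}{2\|b\|}\,b,\qquad
J^*=(b,u^*)=\frac{(a,b)-\|a\|\|b\|}{2}<0 .
\]
Then $(h^*,u^*)=0$. For every $u$ satisfying \eqref{eq:ball}, expanding the square gives
\begin{equation}\label{eq:stab}
\|u-u^*\|^2\le\frac{\|a\|}{\|b\|}\,\big((b,u)-J^*\big).
\end{equation}
So no design has output below $J^*$, at any contrast. The ball \eqref{eq:ball} is a global counterpart of the Raitums bound on pairs of average fields, recalled in \cite[Section 2]{MCE}.

Let
\[
L^*=\min\big\{\Hh(\Sigma):\ \Sigma\subset\bar\Omega\text{ is a continuum},\ S\subset\Sigma,\ \Sigma\cap\Gamma_D\ne\emptyset\big\},
\]
and call a minimizer a \emph{Steiner tree}. A competitor of finite length contains an arc from $S_{\rm in}$ to $S_{\rm out}$ whose interior misses $S$. It also contains a second arc, possibly a point, that runs from $\Gamma_D$ until it first meets $S$ or the first arc. Replacing these arcs by chords shows that the minimum is attained, and that a Steiner tree consists of $S$ and at most three further segments.

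\subsection{Convergence of optimal designs}
\begin{theorem}\label{thm:steiner}
Under the assumptions of this section, the following statements hold.
\begin{enumerate}
\item For every sequence $K_n\to\infty$ there are designs with $|\omega_n|\to0$, $(b,u_{K_n}(\omega_n))\to J^*$ and $P(\omega_n)\to2L^*$.
\item If $K_n\to\infty$ and $(b,u_{K_n}(\omega_n))\to J^*$, then $|\omega_n|\to0$ and $\liminf_nP(\omega_n)\ge2L^*$. If moreover $P(\omega_n)\to2L^*$, then every weak$^*$ accumulation point of $|D\chi_{\omega_n}|$ equals $2\Hh|_\Sigma$ for a Steiner tree $\Sigma$.
\item There is a function $K_0(\Lambda)$ such that, whenever $\Lambda_n\to0$ and $K_n\ge K_0(\Lambda_n)$,
\[
m(K_n,\beta,\Lambda_n)=J^*+2L^*\Lambda_n+o(\Lambda_n).
\]
For any minimizers $\omega_n$ of problem $Q$, the states converge strongly to $u^*$, and a subsequence of $|D\chi_{\omega_n}|$ converges weakly$^*$ to $2\Hh|_\Sigma$ for a Steiner tree $\Sigma$.
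\end{enumerate}
\end{theorem}
\begin{proof}
We begin with (2). By \eqref{eq:stab}, $u_n=u_{K_n}(\omega_n)$ converges strongly to $u^*$. Equation \eqref{eq:state} with $w=u_n$ then gives $\int_{\omega_n}|e(u^*)|^2\,dx\to0$. The function $u^*$ is nonzero and solves a homogeneous elliptic system with constant coefficients in $\Omega$. So $e(u^*)$ is analytic and nonzero almost everywhere. It follows that $|\omega_n|\to0$.

Consider any subsequence along which $|D\chi_{\omega_n}|$ converges weakly$^*$ to a finite measure $\mu$. We are then in the setting of Section \ref{sec:dist}. It suffices to find a competitor $\Sigma$ for $L^*$ with $\mu\ge2\Hh|_\Sigma$.

\emph{Balance of forces connects the ports to the clamp.} Choose $c\in\R^2$ with $c\cdot q_{\rm in}>0$ and $c\cdot q_{\rm out}>0$. The functions $w_n=d_n(\cdot,\Gamma_D)\,c$ are bounded in $V$ and belong to $V_{\omega_n}$. So $(a-u_n,w_n)=0$. Since $a-u_n\to h^*$ strongly,
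\[
(c\cdot q_{\rm in})\int_{S_{\rm in}}d(\cdot,\Gamma_D)\,d\Hh
+\frac{\|a\|}{\|b\|}\,(c\cdot q_{\rm out})\int_{S_{\rm out}}d(\cdot,\Gamma_D)\,d\Hh=0 .
\]
Hence $d(\cdot,\Gamma_D)=0$ on $S$.

The equivalence classes of the relation $d(x,y)=0$ are compact. Each class that meets $S$ contains a geodesic of cost zero from $S$ to $\Gamma_D$. By \eqref{eq:geo} its $\mu$-measure is at least $2\dist(S,\Gamma_D)>0$. So only finitely many classes meet $S$. Each port is connected, and therefore lies in a single class.

\emph{Passivity connects the ports to each other.} Fix $x_0\in S_{\rm in}$ and let $\zeta=d(\cdot,x_0)$. Then $\zeta=0$ on $S_{\rm in}$, and $\zeta$ equals a constant $\zeta_0\ge0$ on $S_{\rm out}$. Lemmas \ref{lem:strong} and \ref{lem:test} give
\[
0\le(h^*,\zeta u^*)=\frac{\|a\|}{2\|b\|}\,\zeta_0\,J^* .
\]
Since $J^*<0$, we get $\zeta_0=0$. Thus $S$ and some point of $\Gamma_D$ lie in one class.

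Join $x_0$ by geodesics of cost zero to that point and to a countable dense subset of $S$. Let $\Gamma$ be the union of these geodesics and let $\Sigma=\bar\Gamma$. By \eqref{eq:geo}, $\mu\ge2\Hh|_\Gamma$. The finite partial unions are continua that converge to $\Sigma$. So Lemma \ref{tool:golab} gives $\Hh(\Sigma)\le\Hh(\Gamma)<\infty$, and $\Sigma\setminus\Gamma$ is a null set. Hence $\Sigma$ is the required competitor, and (2) is proved.

For (1), add to a Steiner tree a short segment of $\Gamma_D$ through a contact point, and call the result $\Sigma$. Then $h^*\in B(\Sigma)$ and $(h^*,u^*)=0$, so $u^*\in\St(\{\Sigma\})$. Thus $\Len(u^*)\le L^*$. Now (1) follows from Theorem \ref{thm:main}(2) and from (2).

For (3), by (1) we can choose $K_0(\Lambda)\ge1/\Lambda$ such that
\[
m(K,\beta,\Lambda)\le J^*+2L^*\Lambda+\Lambda^2\qquad\text{for all }K\ge K_0(\Lambda).
\]
No output is below $J^*$. So minimizers satisfy $(b,u_n)\to J^*$ and $P(\omega_n)\le2L^*+\Lambda_n$. All claims now follow from (2) and \eqref{eq:stab}.
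\end{proof}

Part (1) also shows that $m(K_n,\beta,\Lambda_n)\to J^*$ whenever $K_n\to\infty$ and $\Lambda_n\to0$, at any relative rate. This covers the case in which $E_{\min}\to0$ while $E_{\max}$ and the perimeter coefficient stay fixed. In that case we obtain the leading term of the optimal value and, by \eqref{eq:stab}, the limit of the normalized state. We do not obtain the limit of the designs there.

\section{Conclusion}\label{sec:concl}
For thin designs in a convex polygon, perimeter-penalized two-phase elasticity at high contrast reduces to a problem about networks. The perimeter only pays for connections. Along a connected component, balance and passivity are the only restrictions on the forces, and the joints needed to realize them add arbitrarily little perimeter. For the two-port mechanism of Section \ref{sec:steiner}, these two restrictions force a connection between the ports and the clamp, and a small perimeter weight selects the shortest one. The approximating designs contain more and more hinges, and all statements concern linear elasticity.

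Several questions remain open: (i) the limit for fixed $\beta$ and fixed $\Lambda$, where rigid regions of positive area may survive; (ii) a quantitative bound on $K_0(\Lambda)$; and (iii) the joint limit with the filter, the nonlocal perimeter and the generalized material interpolation of \cite{GY}, whose effect on connectivity we have not analyzed.

\end{document}
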